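# Limits on Compressing First-Stage Bids in Two-Stage Repeated Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient mechanisms for two-stage repeated stochastic games ask each player to bid an entire probability distribution. We study whether a few parameters could replace it. Consider a demand response market with quadratic costs, arbitrary positive continuous type densities, and optimal real-time dispatch. If even one provider's day-ahead bid consists of finitely many continuous statistics, then every ex post incentive-compatible mechanism is matched in welfare by one that ignores all day-ahead bids. This follows from a rank bound for smooth, nondegenerate games, which is sharp for two players and a binary first-stage decision. When the reserve is fixed and errors of size $\epsilon$ are tolerated in incentives and dispatch, order $\log(1/\epsilon)$ parameters are necessary to improve on the worst-case loss of ignoring the bids by any fixed margin. The same order suffices to come within $\epsilon$ of the optimal welfare.

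## I. Introduction

A power system operator buys energy and commits reserves a day before the participants learn their own costs. Satchidanandan and Dahleh [1] model this as a two-stage repeated stochastic game. Each player first bids the distribution of its type, and then bids the realized type on every day. Their mechanism maximizes welfare and makes truth-telling a Dominant Strategy Non-Bankrupting Equilibrium (DNBE). They conclude that the bidding language of the day-ahead market should be redesigned to accept probability distributions.

An operator acting on this advice must decide what goes on the bid form. A distribution over a continuum of costs is an infinite-dimensional object, so it is natural to ask for a mean and a variance, or for a list of quantiles. With honest participants this works well, and the loss vanishes as more moments are reported. One might expect suitable payments to give the same gradual trade-off with strategic participants.

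We show that they cannot, as long as the second-stage decision remains optimal, as it is in [1]. We associate with each smooth, nondegenerate game an *interaction rank* $r$. Suppose the first-stage decision is binary and one player's bid has at most $r-2$ continuous parameters. Then incentive compatibility forces the decision to be independent of *every* player's distribution. The other players may bid in any language, and the payments may be unbounded and history-dependent. With two players, $r+1$ parameters give full efficiency, and in some games $r-1$ do. The entire value of the first-stage bids therefore appears within a window of three parameters.

We then turn to demand response with the quadratic costs used in [1]. There the rank is infinite, so no finite list of continuous statistics is of any use. In an example with $n$ providers, one honest number per provider gives a welfare loss of order at most $1/n$. Any finite number of strategically reported statistics gives a worst-case loss of order at least $n$.

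Finally, we determine how much slack removes the obstruction. For a fixed reserve, a useful $k$-parameter market must tolerate an error of at least $e^{-O(k)}$ in incentives or in dispatch. An error of $O(2^{-k})$ in either one is enough. In particular, a slightly suboptimal dispatch rule supports an exact DNBE with $k$ moments per bid and an exponentially small welfare loss.

Section II sets up the model, and Section III proves the rank bound. Section IV treats demand response. Section V discusses earlier work, and Section VI concludes.

**Notation:** Profiles are written in boldface, and hats mark bids. The Euclidean norm is $|\cdot|$. For functions, $\|\cdot\|$ is the supremum norm and $\|\cdot\|_p$ is the $L^p$ norm. Unlabeled integrals are over $[1,2]$.

## II. Problem Formulation

We use the game of [1] with a continuum of types. It has $n\ge2$ players and consists of

1. the type space $\Delta=[1,2]$;
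2. the supertype space $\Theta$ of all continuous, strictly positive probability densities on $\Delta$;
3. a compact metric space $\mathcal O_1$ of first-stage outcomes and a set $\mathcal O_2$ of recourse actions;
4. valuations $v_i(\delta_i,o,x)$ and a planner's cost $c(o,x)$, where $o\in\mathcal O_1$ and $x\in\mathcal O_2$.

Player $i$ privately knows its supertype $\theta_i$. On day $l$ it privately observes a type $\delta_i(l)\sim\theta_i$, drawn independently across players and days. For $0<a<1$, let $\Theta_a=\{\theta\in\Theta:\theta\ge a\}$. Let $Z$ be the space of continuous functions on $\Delta$ with zero integral.

### A. Assumptions on the game

Define the optimal real-time welfare and the regret of a recourse action by
$$w(o,\boldsymbol\delta)=\max_x\Big[\sum_iv_i(\delta_i,o,x)-c(o,x)\Big],$$
$$R(o,x,\boldsymbol\delta)=w(o,\boldsymbol\delta)-\sum_iv_i(\delta_i,o,x)+c(o,x).$$
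The maximum is assumed to be attained by a measurable rule. We make three further assumptions, all verified for demand response in Section IV.

**(A1) Finite-dimensional first stage.** There are continuous real functions $w_0,c_1$ and continuous $\mathbb R^M$-valued functions $\lambda,b$ such that
$$w(o,\boldsymbol\delta)=w_0(\boldsymbol\delta)+\langle\lambda(o),b(\boldsymbol\delta)\rangle-c_1(o).$$
This holds whenever $w$ is continuous and there are $M+1$ first-stage outcomes.

**(A2) Smoothness.** For some $\Lambda$ and all arguments,
$$R(o,x,\boldsymbol\delta)\le\Lambda\big[R(o,x,\boldsymbol\delta')+|\boldsymbol\delta-\boldsymbol\delta'|^2\big].$$
Thus a small error in the reported types causes only a second-order welfare loss.

Let $B(\boldsymbol\theta)=\mathbb E_{\boldsymbol\delta\sim\boldsymbol\theta}\,b(\boldsymbol\delta)$, extended multilinearly to arbitrary continuous arguments.

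**(A3) Nondegeneracy.** For every $i$ and $\boldsymbol\theta_{-i}$, the linear map $B(\cdot,\boldsymbol\theta_{-i})$ takes $Z$ onto $\mathbb R^M$.

**Definition 1.** The *interaction rank* $r\le\infty$ of player 1 is the smallest rank of the bilinear forms
$$(\zeta,\xi)\in Z\times Z\ \longmapsto\ \langle\alpha,B(\zeta,\xi,\boldsymbol\theta_{-1j})\rangle .$$
Here $\zeta$ and $\xi$ occupy the positions of players $1$ and $j$. The minimum is over $j\neq1$, nonzero $\alpha\in\mathbb R^M$, and the supertypes $\boldsymbol\theta_{-1j}$ of the remaining players.

### B. Bidding languages

A mechanism prescribes for each player a first-stage strategy $\sigma_i$, which maps $\Theta$ to some set of bids. It maps each profile of bids to a lottery over $\mathcal O_1$.

**Definition 2.** Player $i$'s bid has *$k$ parameters* if $\sigma_i$ is a map from $\Theta$ to $\mathbb R^k$ that is continuous in the supremum norm.

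Any list of $k$ moments or quantiles qualifies.

As in [1], the outcome $o$ is chosen once, from the first-stage bids, and is used on all days. A planner that revised $o$ using earlier type bids would in effect have a larger first-stage language, and is outside this model.

### C. Payments and utilities

On day $l$ the players simultaneously bid types $\widehat\delta_i(l)\in\Delta$. They may use randomized policies that depend on their own histories and on past outcomes. The planner chooses a recourse action $x(l)$ and payments $p_i(l)$ as measurable functions of $o$ and all bids so far. Player $i$'s utility is
$$u_i=\liminf_{L\to\infty}\frac1L\sum_{l=1}^L\big[v_i(\delta_i(l),o,x(l))-p_i(l)\big].$$
A player is *truthful* if it bids $\sigma_i(\theta_i)$ and then reports its type on every day.

### D. Equilibrium

**Definition 3.** A mechanism has *error at most $\epsilon$* if the following two conditions hold.

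(i) For every $\boldsymbol\theta$ and $i$, when the others are truthful, player $i$'s truthful utility is integrable and no deviation raises its expected utility by more than $\epsilon$.

(ii) $R(o,x(l),\widehat{\boldsymbol\delta}(l))\le\epsilon$ on every day.

A mechanism with error zero is *exact*.

Following [1], a strategy is *non-bankrupting* if its utility almost surely exceeds $-\infty$ for all supertypes and all strategies of the others. A profile of such strategies is an *$\epsilon$-DNBE* if, for all supertypes and against all non-bankrupting strategies of the others, any deviation almost surely gains at most $\epsilon$. A DNBE is the case $\epsilon=0$.

Given integrability, condition (i) is weaker than requiring truth-telling to be an $\epsilon$-DNBE. Our lower bounds therefore apply to DNBE.

### E. Mechanism Design Problem

The *loss* of a mechanism at $\boldsymbol\theta$ is $W^*(\boldsymbol\theta)=\max_o\mathbb E\,w(o,\boldsymbol\delta)$ minus the expected long-run average welfare under truthful play. A mechanism is *bid-blind* if it draws $o$ from a fixed lottery and then takes optimal recourse actions. We ask how many parameters are needed to improve on bid-blind mechanisms.

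The influence of the first-stage bids is measured by
$$q(\boldsymbol\theta)=\mathbb E\,\lambda(o),$$
where $o$ is drawn from the lottery chosen under truthful bids. For a binary decision with $\lambda(o)=o$, this is the probability of choosing outcome 1.

## III. A Sharp Lower Bound on First-Stage Bids

Optimal recourse determines how a player's utility varies with its supertype. As a result, the player can influence $q$ only through the statistic $B$. Now suppose that two supertypes of player 1 submit the same bid. Another player then faces a single first-stage rule which must be a function of two different statistics. If these statistics can be varied independently, the rule must be constant. The following theorem makes this precise.

**Theorem 1.** *Consider a game satisfying (A1)–(A3) in which player 1 has interaction rank $r$.*

1. *If a mechanism is exact and player 1's bid has $k\le r-2M$ parameters, then $q$ is constant on $\Theta^n$. Moreover, some bid-blind mechanism attains at least the same welfare at every $\boldsymbol\theta$.*
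2. *If $n=2$, $M=1$ and $r<\infty$, then some exact mechanism with $r+1$ parameters per player has zero loss.*
3. *The bound in the first statement cannot be raised in general. For every even $r\ge2$ there is such a game with $n=2$ and $M=1$ in which an exact mechanism with $r-1$ parameters per player has zero loss, while no bid-blind mechanism does.*

*Proof.* The first two lemmas concern a mechanism with error at most $\epsilon\in(0,1]$, since Section IV needs them in this form. An exact mechanism satisfies them for every such $\epsilon$. The symbol $C$ denotes constants that depend only on the game and on $a$. Note that $q$ and $b$ are bounded.

**Lemma 1.** *Fix $i$ and $\boldsymbol\theta_{-i}$, and regard $q$ and $B$ as functions of player $i$'s argument. Suppose that $\kappa\ge1$ and that a linear map $J:\mathbb R^M\to Z$ satisfies $B(Jy)=y$ and $\|Jy\|\le\kappa|y|$. Then for all $\theta,\theta'\in\Theta_a$, with $y=B(\theta'-\theta)$,*
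$$\langle q(\theta')-q(\theta),y\rangle\ge-C\big(\kappa^2|y|^2+\sqrt\epsilon\big).\tag{1}$$

*Proof.* First let $\theta,\theta'\in\Theta_{a/2}$, with distribution functions $F_\theta,F_{\theta'}$. A player with supertype $\theta'$ can bid $\sigma_i(\theta)$ and report $\widehat\delta_i=F_\theta^{-1}(F_{\theta'}(\delta_i))$ on every day. The bids, outcomes and payments then have the same joint law as under truthful play by $\theta$. Since $\theta\ge a/2$,
$$|\widehat\delta_i-\delta_i|\le(2/a)\|\theta'-\theta\|_1.$$
By (A2) and Definition 3(ii), on every day
$$\begin{aligned}v_i(\delta_i,o,x)-v_i(\widehat\delta_i,o,x)&=w(o,\boldsymbol\delta)-w(o,\widehat{\boldsymbol\delta})-R(o,x,\boldsymbol\delta)+R(o,x,\widehat{\boldsymbol\delta})\\&\ge w(o,\boldsymbol\delta)-w(o,\widehat{\boldsymbol\delta})-C\big(\|\theta'-\theta\|_1^2+\epsilon\big).\end{aligned}$$
Let $V(\theta)$ be the expected truthful utility of $\theta$ minus $\mathbb E_{\theta,\boldsymbol\theta_{-i}}w_0$. Average the last inequality over days, apply the strong law of large numbers given $o$, and take the expectation over $o$. Definition 3(i) then yields
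$$V(\theta')\ge V(\theta)+\langle q(\theta),B(\theta'-\theta)\rangle-C\big(\|\theta'-\theta\|_1^2+\epsilon\big).\tag{2}$$

Suppose that $B(\theta')=B(\theta)$. Divide the segment between $\theta$ and $\theta'$ into $N=\lceil\epsilon^{-1/2}\rceil$ equal pieces, and sum (2) along it in each direction. The inner products vanish, so
$$|V(\theta')-V(\theta)|\le C(1/N+N\epsilon)\le C\sqrt\epsilon.\tag{3}$$

Now let $\theta,\theta'\in\Theta_a$. If $\kappa|y|>a/2$, then (1) follows from the boundedness of $q$. Otherwise $\theta+Jy$ lies in $\Theta_{a/2}$ and has the same value of $B$ as $\theta'$. By (3) and then (2),
$$V(\theta')\ge V(\theta+Jy)-C\sqrt\epsilon\ge V(\theta)+\langle q(\theta),y\rangle-C\big(\kappa^2|y|^2+\sqrt\epsilon\big).$$
Exchanging $\theta$ and $\theta'$ and adding the two inequalities gives (1). ∎

Consider two profiles $\boldsymbol\theta^+_{-i}$ and $\boldsymbol\theta^-_{-i}$, and write $q^\pm=q(\cdot,\boldsymbol\theta^\pm_{-i})$ and $B^\pm=B(\cdot,\boldsymbol\theta^\pm_{-i})$. Call the profiles *transversal for player $i$* if $(B^+,B^-)$ maps $Z$ onto $\mathbb R^M\times\mathbb R^M$. Call them *$\kappa$-transversal*, where $\kappa\ge1$, if this map has a linear right inverse $J$ with $\|J(y,y')\|\le\kappa(|y|+|y'|)$. Every transversal pair is $\kappa$-transversal for some $\kappa$.

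**Lemma 2.** *Let two profiles be $\kappa$-transversal for player $i$, and let $\epsilon^{1/4}\le\tau\le1$. Suppose that every point of $\Theta_{a/2}$ is within distance $a\tau^2/(8\kappa)$ of some $\theta^*\in\Theta$ with $|q^+(\theta^*)-q^-(\theta^*)|\le\tau$. Then*
$$|q^+(\theta)-q^-(\theta')|\le C\kappa^2\tau\qquad\text{for all }\theta,\theta'\in\Theta_a.$$

*Proof.* Assume first that $|B^-(\theta'-\theta)|\le a/(4\kappa)$. Let $h=a\tau/(8\kappa)$, fix a unit vector $e\in\mathbb R^M$, and set
$$\theta''=\theta+J\big(he,\ B^-(\theta'-\theta)-he\big).$$
Then $\theta''\in\Theta_{a/2}$ and
$$B^+(\theta''-\theta)=he=B^-(\theta'-\theta'').$$
Take $\theta^*$ as in the hypothesis, within distance $h\tau$ of $\theta''$. It lies in $\Theta_{a/4}$, and both $B^+(\theta^*-\theta)$ and $B^-(\theta'-\theta^*)$ are within $Ch\tau$ of $he$.

Apply Lemma 1 on $\Theta_{a/4}$ to each of the two profiles, and divide by $h$. Each of
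$$\langle q^+(\theta^*)-q^+(\theta),e\rangle\quad\text{and}\quad\langle q^-(\theta')-q^-(\theta^*),e\rangle$$
is at least $-C(\kappa^2h+\tau^2/h+\tau)\ge-C\kappa\tau$. Adding them and using $|q^+(\theta^*)-q^-(\theta^*)|\le\tau$ gives $\langle q^-(\theta')-q^+(\theta),e\rangle\ge-C\kappa\tau$. Since $e$ is arbitrary,
$$|q^-(\theta')-q^+(\theta)|\le C\kappa\tau.\tag{4}$$

For general $\theta,\theta'\in\Theta_a$, divide the segment between them into at most $C\kappa$ pieces that satisfy the initial assumption. Apply (4) to each piece, and also to each division point paired with itself. The triangle inequality completes the proof. ∎

The next lemma supplies transversal pairs. Fix $j\ne1$ and $\boldsymbol\theta_{-1j}$, and display only the arguments of players $1$ and $j$.

**Lemma 3.** *Let $k\ge0$ and $r\ge k+2M$. For every $\theta_1\in\Theta$ there is a $(k+1)$-dimensional subspace $E\subset Z$ such that, for each nonzero $\zeta\in E$, the map $\xi\mapsto(B(\theta_1,\xi),B(\zeta,\xi))$ takes $Z$ onto $\mathbb R^{2M}$. The same holds with players $1$ and $j$ exchanged.*

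*Proof.* Let $Z'=\{\xi\in Z:B(\theta_1,\xi)=0\}$. By (A3), it suffices to make $B(\zeta,\cdot)$ map $Z'$ onto $\mathbb R^M$.

Since $Z'$ has codimension $M$, each form $\langle\alpha,B\rangle$ with $|\alpha|=1$ has rank at least $k+M$ on $Z\times Z'$. A nonzero minor remains nonzero for nearby $\alpha$. By compactness of the unit sphere, there is therefore a finite-dimensional $F\subset Z$ such that all these forms have rank at least $k+M$ on $F\times Z'$.

Call a linear map $T:\mathbb R^{k+1}\to F$ *bad* if there are unit vectors $\alpha\in\mathbb R^M$ and $u\in\mathbb R^{k+1}$ such that $\langle\alpha,B(Tu,\cdot)\rangle$ vanishes on $Z'$. This vanishing is an algebraic condition on $(\alpha,u,T)$. For fixed $(\alpha,u)$, it imposes at least $k+M$ independent linear constraints on $T$. The pairs $(\alpha,u)$ form a set of dimension $k+M-1$. Hence the bad maps form a semialgebraic set of codimension at least one.

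Any map that is not bad is injective, and its image is the required $E$. The argument is symmetric in the two players. ∎

We now prove the first statement. Fix $\theta_1$ and take $E$ from Lemma 3. The Borsuk–Ulam theorem says that a continuous map from a $k$-dimensional sphere to $\mathbb R^k$ takes the same value at some antipodal pair. So for every small $\rho>0$ there is $\zeta\in E$ with $\|\zeta\|=\rho$ and
$$\sigma_1(\theta_1+\zeta)=\sigma_1(\theta_1-\zeta).$$
The supertypes $\theta_1\pm\zeta$ are transversal for player $j$. Because they submit the same bid, $q^+=q^-$. Lemma 2 thus applies for all $a$ and $\tau$, and letting $\tau\to0$ shows that $q(\theta_1+\zeta,\cdot)$ is constant. Consequently,
$$\mathcal D=\{\theta_1\in\Theta:\ q(\theta_1,\cdot)\text{ is constant}\}$$
is dense in $\Theta$.

Next fix $\theta_j$. Lemma 3, with the players exchanged and $k=0$, gives a small $\xi\in Z$ such that $\theta_j$ and $\theta_j+\xi$ are transversal for player 1. Surjectivity onto $\mathbb R^{2M}$ is an open condition, so every $\theta_j'$ near $\theta_j$ is also transversal to $\theta_j+\xi$. The dense set $\mathcal D$ supplies the hypothesis of Lemma 2 for all $a$ and $\tau$. Hence
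$$q(\theta_1,\theta_j')=q(\theta_1',\theta_j+\xi)\qquad\text{for all }\theta_1,\theta_1'\in\Theta.$$
So $q$ is independent of $\theta_1$ and locally constant in $\theta_j$. Since $\Theta$ is convex, $q$ is independent of $\theta_j$. As $j$ and $\boldsymbol\theta_{-1j}$ were arbitrary, $q$ equals a constant $q_0$.

The welfare at $\boldsymbol\theta$ is now $\mathbb E\,w_0+\langle q_0,B(\boldsymbol\theta)\rangle-\mathbb E\,c_1(o)$. By compactness, some lottery minimizes $\mathbb E\,c_1(o)$ subject to $\mathbb E\,\lambda(o)=q_0$. The bid-blind mechanism that uses this lottery is at least as good at every $\boldsymbol\theta$.

For the second statement, let $\mathbf 1$ be the uniform density and write
$$B(\theta_1,\theta_2)=B(\theta_1-\mathbf 1,\theta_2-\mathbf 1)+B(\theta_1,\mathbf 1)+B(\mathbf 1,\theta_2)-B(\mathbf 1,\mathbf 1).$$
The first term is a bounded bilinear form of rank $r$. Thus $r+1$ continuous statistics from each player determine $B$, and with it an optimal $o$. Use this outcome, take optimal recourse actions, and charge the Groves payment
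$$p_i(l)=c(o,x(l))-\sum_{j\ne i}v_j(\widehat\delta_j(l),o,x(l)).\tag{5}$$
When the other player is truthful, player $i$'s daily payoff is the realized welfare. Its utility is therefore at most $W^*(\boldsymbol\theta)$, which truthful play attains.

For the third statement, let $\mathcal O_1=\{0,1\}$ and $\mathcal O_2=\Delta^2$, and put
$$b(\boldsymbol\delta)=\delta_1\delta_2(\delta_1-\delta_2)^{r-1},\qquad f_o(\boldsymbol\delta)=\Lambda_0|\boldsymbol\delta|^2+o\,b(\boldsymbol\delta).$$
Choose $\Lambda_0$ so large that both $f_o$ are strongly convex. Let $v_i(\delta_i,o,x)=(\delta_i-x_i)\,\partial_if_o(x)$ and $c(o,x)=-f_o(x)$. Then $w(o,\cdot)=f_o$, and $R$ lies between two positive multiples of $|\boldsymbol\delta-x|^2$. This gives (A1) and (A2).

The function $b$ is a combination of the monomials $\delta_1^\nu\delta_2^{r+1-\nu}$, $1\le\nu\le r$, all with nonzero coefficients. This gives (A3) and interaction rank $r$.

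The optimal outcome is determined by the sign of $B$, and both signs occur because $r-1$ is odd. So no bid-blind mechanism has zero loss. However, the sign can be computed from each player's $r-1$ ratios $\mathbb E\,\delta_i^\nu/\mathbb E\,\delta_i$, $2\le\nu\le r$. The payments (5) again make the resulting mechanism exact. ∎

Repetition enters the lower bound only through the averaging that leads to (2). The bound therefore also holds for the one-shot game with expected utilities.

## IV. Application to Demand Response Markets

We combine the quadratic costs of [1] with a day-ahead decision, as in [2]. An operator faces a known shortage $d>0$. In the first stage it chooses $o=(g,\gamma)$ at a continuous cost $c_1(o)$. Here $g\in[0,d]$ is the energy purchased, and $\gamma$ is one of $M$ distinct positive reserve levels $\gamma_1,\dots,\gamma_M$. The remaining shortage is $D=d-g$.

In real time, provider $i$ curtails $x_i$ units at cost $\delta_ix_i^2/2$. The reserve covers the rest at cost $(D-\sum_ix_i)^2/(2\gamma)$. Writing $S=\sum_i1/\delta_i$, the optimal dispatch and welfare are
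$$x_i^*=\frac{D}{\delta_i(\gamma+S)},\qquad w(o,\boldsymbol\delta)=-c_1(o)-\frac{D^2}{2(\gamma+S)}.\tag{6}$$

**Theorem 2.** *Fix such a market with $n\ge2$ providers.*

1. *If a mechanism is exact and some provider's bid has finitely many parameters, then $q$ is constant, and some bid-blind mechanism attains at least the same welfare at every $\boldsymbol\theta$.*
2. *Let $M=1$. There is $A>1$, depending only on the market, with the following property. If a mechanism has error at most $\epsilon\in(0,1]$ and some provider's bid has $k$ parameters, then*
$$|q(\boldsymbol\theta)-q(\boldsymbol\theta')|\le C\,A^k\epsilon^{1/20}\qquad\text{for all }\boldsymbol\theta,\boldsymbol\theta'\in\Theta_a^n,\tag{7}$$
*where $C$ depends only on the market and $a$. If, in addition, its worst-case loss is at least $\eta>0$ below that of every bid-blind mechanism, then*
$$k\ge\frac{\ln(1/\epsilon)}{20\ln A}-C_\eta,$$
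*where $C_\eta$ depends only on the market and $\eta$.*
3. *For every $k\ge1$ there are two mechanisms with $k$ parameters per provider and loss $O(2^{-k})$ at every $\boldsymbol\theta$. In the first, dispatch is optimal and truth-telling is a $d^22^{-k}$-DNBE. In the second, dispatch has regret $O(2^{-k})$ and truth-telling is a DNBE. The implied constants depend only on the market.*

*Proof.* By symmetry, let provider 1 be the one with the restricted bid.

Assumption (A1) holds with $w_0=0$, $\lambda_m(o)=-D^2\,\mathbb 1\{\gamma=\gamma_m\}$ and $b_m=1/(2(\gamma_m+S))$. Note that $0<b_m<1$. The regret is
$$R=\frac12\sum_i\delta_i(x_i-x_i^*)^2+\frac1{2\gamma}\Big(\sum_i(x_i-x_i^*)\Big)^2.\tag{8}$$
It lies between two positive multiples of $|x-x^*|^2$, and $x^*$ is Lipschitz in $\boldsymbol\delta$, uniformly in $o$. This gives (A2).

Let $\mathcal L\zeta(s)=\int e^{-s/t}\zeta(t)\,dt$. Fix $j\neq1$ and $\boldsymbol\theta_{-1j}$. Since $b_m=\frac12\int_0^\infty e^{-s(\gamma_m+S)}ds$,
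$$\langle\alpha,B(\zeta,\xi)\rangle=\int_0^\infty\omega(s)\,\mathcal L\zeta(s)\,\mathcal L\xi(s)\,ds,\qquad\omega(s)=\frac12\sum_m\alpha_me^{-\gamma_ms}\prod_{i\ne1,j}\mathcal L\theta_i(s).\tag{9}$$
For $\alpha\ne0$, the function $\omega$ is analytic and not identically zero.

Suppose that for some continuous $\zeta$ the expression (9) vanishes for all $\xi\in Z$. Then the Laplace transform of the bounded function $\omega\,\mathcal L\zeta$ is constant on $[1/2,1]$. This transform is analytic on $(0,\infty)$ and tends to zero at infinity, so it is identically zero. Uniqueness of Laplace transforms gives $\omega\,\mathcal L\zeta=0$, hence $\mathcal L\zeta=0$, and hence $\zeta=0$.

It follows that $r=\infty$. Taking $\zeta=\theta_1$ and using the symmetry among providers gives (A3). The first statement now follows from Theorem 1.

For the second statement, let $M=1$ and $\alpha=1$. We need a quantitative form of infinite rank.

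**Lemma 4.** *There is $A>1$, depending only on the market, such that for every $N\ge1$ some $N$-dimensional space $F_N$ of continuous functions satisfies $B(\zeta,\zeta)\ge A^{-N}\|\zeta\|^2$ for all $\zeta\in F_N$.*

*Proof.* Divide $[1/2,1]$ into $N$ equal intervals with left endpoints $y_1,\dots,y_N$. Let $\chi_\nu$ be the density of $t\in\Delta$ under which $1/t$ has the symmetric triangular density on the $\nu$th interval. Let $F_N$ be the span of these functions. For $\zeta=\sum_\nu u_\nu\chi_\nu$ we have $\|\zeta\|\le4N|u|$.

We can write $\mathcal L\chi_\nu(s)=e^{-sy_\nu}\psi(s)$, where $\psi(s)\ge e^{-s/2}$ does not depend on $\nu$. Also, $\omega(s)\ge\frac12e^{-(\gamma+n-2)s}$. So (9) gives
$$B(\zeta,\zeta)\ge\tfrac12u^{\mathsf T}Hu,\qquad H_{\nu\nu'}=\frac1{\bar y_\nu+\bar y_{\nu'}},\qquad\bar y_\nu=y_\nu+\frac{\gamma+n-1}2.$$
The matrix $H$ is the Gram matrix of distinct exponentials and is therefore positive definite. By Cauchy's determinant formula,
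$$(H^{-1})_{\nu\nu}=2\bar y_\nu\prod_{\nu'\ne\nu}\Big(\frac{\bar y_\nu+\bar y_{\nu'}}{y_\nu-y_{\nu'}}\Big)^2.$$
Each numerator factor is bounded independently of $N$, and
$$\prod_{\nu'\ne\nu}|y_\nu-y_{\nu'}|=\frac{(\nu-1)!\,(N-\nu)!}{(2N)^{N-1}}\ge\frac{(N-1)!}{(4N)^{N-1}}\ge(4e)^{-N}.$$
Thus $\operatorname{tr}H^{-1}\le e^{O(N)}$, so the least eigenvalue of $H$ is at least $e^{-O(N)}$. ∎

Write the symmetric form $B$ as $B(\zeta,\xi)=\int\xi\,K\zeta$, where $K$ is an integral operator with $\|K\zeta\|\le\|\zeta\|$. Lemma 4 converts into a bound on transversality.

**Lemma 5.** *Let $\zeta\in F_N$ satisfy $0<\|\zeta\|\le1$ and $K\zeta\in Z$. Suppose that $\theta^+,\theta^-\in\Theta$ satisfy*
$$B(\theta^+,K\zeta)=\|K\zeta\|_2^2,\qquad B(\theta^-,K\zeta)\le0.$$
*Then $\theta^+$ and $\theta^-$, as supertypes of either one of players $1$ and $j$, are $\kappa$-transversal for the other, with $\kappa\le CA^{2N}/\|\zeta\|$.*

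*Proof.* Let $\xi_0(t)=t-3/2$ and $\xi_1=K\zeta/\|K\zeta\|$. Both belong to $Z$. Each partial derivative of $b$ is at least $1/(8(\gamma+n)^2)$, so $B(\theta^\pm,\xi_0)$ is bounded below by a positive constant.

Lemma 4 and the Cauchy–Schwarz inequality give $\|K\zeta\|_2\ge A^{-N}\|\zeta\|$. Hence $B(\theta^+,\xi_1)\ge A^{-2N}\|\zeta\|$, while $B(\theta^-,\xi_1)\le0$.

The $2\times2$ matrix with rows $(B(\theta^\pm,\xi_0),B(\theta^\pm,\xi_1))$ therefore has bounded entries and a determinant of magnitude at least $A^{-2N}\|\zeta\|/C$. Inverting it gives the required right inverse. ∎

Fix $\theta_j,\theta_j'\in\Theta_a$. Choose $\xi\in F_5$ with $\|\xi\|=a/2$ that satisfies the four linear conditions
$$\int\xi=\int K\xi=B(\theta_j,K\xi)=B(\theta_j',K\xi)=0.$$
By Lemma 5, the supertype $\theta_j''=\theta_j+\xi\in\Theta_{a/2}$ is $\kappa$-transversal for player 1 to each of $\theta_j$ and $\theta_j'$. Here $\kappa$ depends only on the market and $a$.

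Let $\tau\in(0,1]$, $\rho=a\tau^2/(8\kappa)$ and $\theta_1\in\Theta_{a/2}$. The three conditions
$$\int\zeta=\int K\zeta=B(\theta_1,K\zeta)=0$$
hold on a subspace of $F_{k+4}$ of dimension at least $k+1$. By the Borsuk–Ulam theorem, this subspace contains a $\zeta$ with $\|\zeta\|=\rho$ such that $\theta_1+\zeta$ and $\theta_1-\zeta$ submit the same bid.

Since $B(\theta_1\pm\zeta,K\zeta)=\pm\|K\zeta\|_2^2$, Lemma 5 makes these two supertypes $CA^{2k}\tau^{-2}$-transversal for player $j$. Apply Lemma 2 to player $j$, with $a/2$ in place of $a$ and $\epsilon^{1/4}$ in place of $\tau$. It shows that $q(\theta_1+\zeta,\cdot)$ varies over $\Theta_{a/2}$ by at most
$$C_1A^{4k}\tau^{-4}\epsilon^{1/4},\tag{10}$$
where $C_1\ge1$ depends only on the market and $a$.

Now set $\tau=(C_1A^{4k}\epsilon^{1/4})^{1/5}$. If $\tau>1$, then (7) follows from the boundedness of $q$. Otherwise $\epsilon^{1/4}\le\tau\le1$, and (10) equals $\tau$. The hypothesis of Lemma 2 then holds for player 1 with each of the pairs $(\theta_j'',\theta_j)$ and $(\theta_j'',\theta_j')$. Therefore
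$$|q(\theta_1,\theta_j)-q(\theta_1',\theta_j')|\le C\tau\qquad\text{for all }\theta_1,\theta_1'\in\Theta_a.$$
All constants are uniform in $\boldsymbol\theta_{-1j}$. Applying this for $j=2,\dots,n$ in turn proves (7).

To obtain the bound on $k$, let $\ell_0$ be the infimum of the worst-case losses of bid-blind mechanisms. Replacing each $\theta_i$ by $(1-a)\theta_i+a\in\Theta_a$ changes $B$ by at most $2na$. It thus changes the loss of any bid-blind mechanism by at most $4nad^2$. Choose $a$ so that this is at most $\eta/4$.

Among the lotteries that the given mechanism uses on $\Theta_a^n$, take one whose expected first-stage cost is within $\eta/4$ of the infimum. By (7), the bid-blind mechanism that uses this lottery has worst-case loss at most
$$\ell_0-\eta+\eta/4+\eta/4+CA^k\epsilon^{1/20}.$$
This is at least $\ell_0$, so $CA^k\epsilon^{1/20}\ge\eta/2$. Taking logarithms completes the second statement.

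We turn to the third statement. Put $G=\gamma+n$ and $z=(n-S)/G\in[0,1/2]$. Define
$$\phi_\infty(z)=\frac1{1-z},\qquad\phi_k(z)=1+z+\dots+z^k,\qquad\beta_\bullet=\frac{\phi_\bullet(z)}{2G},\qquad w_\bullet=-c_1(o)-D^2\beta_\bullet ,$$
where $\bullet$ stands for $k$ or $\infty$. Then $w_\infty=w$ and
$$|w-w_k|\le d^22^{-k-1}.\tag{11}$$
Comparing coefficients shows that $(1-z)\phi_\bullet''\le2\phi_\bullet'$, so $\phi_\bullet''\le4\phi_\bullet'$. Since $G\delta_i\ge2$,
$$\partial_i\beta_\bullet=\frac{\phi_\bullet'}{2G^2\delta_i^2}>0,\qquad\partial_i^2\beta_\bullet=\frac{\phi_\bullet''-2G\delta_i\phi_\bullet'}{2G^3\delta_i^4}\le0.\tag{12}$$

In both mechanisms, provider $i$ submits a bid $\widehat\mu_i\in[0,1]^k$ for its moments $\mu_{i,\nu}=\mathbb E\,\delta_i^{-\nu}$, $1\le\nu\le k$. Set $\mu_{i,0}=\widehat\mu_{i,0}=1$. The function $w_k$ is a combination of the monomials $\prod_i\delta_i^{-\nu_i}$ with $\boldsymbol\nu\in\{0,\dots,k\}^n$. Replace each monomial by $\prod_i\widehat\mu_{i,\nu_i}$, and call the result $W_k(o,\widehat{\boldsymbol\mu})$. The operator chooses $o$ to maximize it.

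The first mechanism uses $\bullet=\infty$ in real time, and the second uses $\bullet=k$. The dispatch and the payments are
$$x_i=D\sqrt{2\,\partial_i\beta_\bullet(\widehat{\boldsymbol\delta})},\qquad p_i=c_1(o)+D^2\big[\beta_\bullet(\widehat{\boldsymbol\delta})-\widehat\delta_i\,\partial_i\beta_\bullet(\widehat{\boldsymbol\delta})\big].$$
In addition, provider $i$ pays a penalty $L^2$ on day $L$ if, for some $\boldsymbol\nu\in\{0,\dots,k\}^n$,
$$\Big|\frac1L\sum_{l=1}^L\big(\widehat\delta_i(l)^{-\nu_i}-\widehat\mu_{i,\nu_i}\big)\prod_{j\ne i}\widehat\delta_j(l)^{-\nu_j}\Big|\ge L^{-1/3}.\tag{13}$$
This is the test of [1], with moments in place of indicator functions.

Evaluate the summands in (13) at provider $i$'s true types and moments. Whatever strategies are played, they are martingale differences bounded by one. The Azuma–Hoeffding inequality bounds the probability of (13) by $2\exp(-L^{1/3}/2)$. By the Borel–Cantelli lemma, a truthful provider is almost surely penalized only finitely often, so truth-telling is non-bankrupting.

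Conversely, a provider that is penalized infinitely often has utility $-\infty$, since all other terms are bounded. So if every $j\ne i$ is non-bankrupting, their statistics in (13) tend to zero almost surely. Induction on the number of nonzero exponents shows that the time average of $\prod_{j\ne i}\widehat\delta_j^{-\nu_j}$ tends to $\prod_{j\ne i}\widehat\mu_{j,\nu_j}$. Combining this with the martingale bound gives, almost surely and for any strategy of provider $i$,
$$\frac1L\sum_{l=1}^Lw_k\big(o,\delta_i(l),\widehat{\boldsymbol\delta}_{-i}(l)\big)\longrightarrow W_k(o,\mu_i,\widehat{\boldsymbol\mu}_{-i}).\tag{14}$$

By the concavity in (12), provider $i$'s daily payoff before penalties satisfies
$$-c_1(o)-D^2\big[\beta_\bullet(\widehat{\boldsymbol\delta})+(\delta_i-\widehat\delta_i)\,\partial_i\beta_\bullet(\widehat{\boldsymbol\delta})\big]\le w_\bullet(o,\delta_i,\widehat{\boldsymbol\delta}_{-i}),$$
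with equality when $\widehat\delta_i=\delta_i$. A truthful first-stage bid makes the operator maximize the limit in (14). Hence truth-telling is a DNBE when $\bullet=k$. By (11), it is a $d^22^{-k}$-DNBE when $\bullet=\infty$.

For $\bullet=\infty$ the dispatch is $x^*$. For $\bullet=k$ it is $x^*$ multiplied by
$$(1-z)\sqrt{\phi_k'(z)}=\sqrt{1-(k+1)z^k+kz^{k+1}}\in\big[1-(k+1)2^{-k},\,1\big].$$
By (8), the regret is $O(k^24^{-k})$, which is $O(2^{-k})$. By (11), the choice of $o$ loses at most a further $d^22^{-k}$. ∎

The loss in the first statement can be large. Take one reserve level and a linear cost $c_1=Pg$ with $P>0$, and let $d\ge P(\gamma+n)$. The optimal remaining shortage is $D^*=P/(2B)$, and choosing $D$ instead loses $B\,(D-D^*)^2$. As $\boldsymbol\theta$ varies, $D^*$ ranges over an interval of length $Pn/2$. Every bid-blind mechanism, and hence every exact mechanism with finitely many parameters, therefore has worst-case loss at least
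$$\frac{P^2n^2}{32(\gamma+n)}.$$

Now suppose that the providers honestly report the single number $\mathbb E[1/\delta_i]$. Let $X=\gamma+S$, and choose $D=P\,\mathbb EX$. Since $D^*=P/\mathbb E[1/X]$,
$$0\le D-D^*\le P\,\mathbb E\Big[\frac{(X-\mathbb EX)^2}{X}\Big]\le P\,\frac{n/16}{n/2}=\frac P8.$$
As $B\le1/n$, the loss is at most $P^2/(64n)$. One number per provider thus carries nearly all the information the operator needs. The large loss arises because it cannot be elicited with exact incentives under optimal dispatch.

## V. Related Work

Ieong, So and Sundararajan [3] introduced the one-shot two-stage model, and Mezzetti [4] had earlier used a second round of reports to set payments. The repeated model, the notion of DNBE and the penalty test adapted in (13) are due to Satchidanandan and Dahleh [1]. Their mechanism elicits whole distributions, as do the electricity market mechanisms in [2] and [5]. Beykirch, Janke and Steinke [6] ask which probabilistic forecasts a market participant needs for its own optimization. We know of no earlier lower bound on incentive-compatible first-stage bids in this model.

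The dimension of a message space is a classical measure of communication [7], and Abelson [8] bounded it by the rank of a matrix of mixed derivatives. Such bounds concern the exact computation of a given function. Reichelstein [9] and Fadel and Segal [10] study the additional communication that incentives require for a given objective. Theorem 1 differs in that, below the rank threshold, it excludes every nonconstant $q$, however poorly it approximates the optimum. This contrasts with single-item auctions, where the welfare loss falls steadily as the bid space grows [11]. Recent lower bounds for dominant-strategy combinatorial auctions [12], [13] count bits and exploit opponents' contingent strategies. Ours already hold against truthful opponents.

The closest idea is that of Jehiel, Meyer-ter-Vehn, Moldovanu and Zame [14]. They show that with generic interdependent values and multidimensional signals, incompatible indifference surfaces force deterministic ex post implementable rules to be constant. Lemma 2 uses a geometric conflict of the same kind. In our setting, however, values are private, and the payments (5) implement the efficient rule when bids are unrestricted. The conflict is created by the bidding language.

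Two other tools are borrowed. The quantile deviation behind (2) is standard in dynamic mechanism design [15], [16]. The use of the Borsuk–Ulam theorem against continuous encodings comes from nonlinear approximation theory [17].

## VI. Conclusion

Under exact incentives and optimal recourse, the probabilistic bids of [1] cannot in general be shortened at a small cost in welfare. In smooth, nondegenerate games, one bid with at most $r-2M$ continuous parameters makes all first-stage bids worthless. For quadratic demand response with unrestricted positive continuous densities, this applies to every finite number of parameters.

An operator that wants a finite bid form must therefore accept some error in incentives or in dispatch, unless it can restrict the possible distributions or revise its first-stage decision from past type bids. For a fixed reserve and error $\epsilon$, the number of parameters required is $\Theta(\log(1/\epsilon))$, and moments attain this order. Whether the impossibility extends to a continuum of reserve levels remains open.

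## References

[1] B. Satchidanandan and M. A. Dahleh, "Incentive compatibility in two-stage repeated stochastic games," arXiv:2203.10206, 2022.

[2] B. Satchidanandan, M. Roozbehani and M. A. Dahleh, "A two-stage mechanism for demand response markets," arXiv:2205.12236, 2022.

[3] S. Ieong, A. M.-C. So and M. Sundararajan, "Stochastic mechanism design," *Proc. WINE*, 2007.

[4] C. Mezzetti, "Mechanism design with interdependent valuations: Efficiency," *Econometrica*, vol. 72, 2004.

[5] S. Singhal, L. Mitridati and L. Romao, "Truthful production uncertainty in electricity markets: A two-stage mechanism," arXiv:2604.02455, 2026.

[6] M. Beykirch, T. Janke and F. Steinke, "Bidding and scheduling in energy markets: Which probabilistic forecast do we need?" arXiv:2203.13159, 2022.

[7] K. Mount and S. Reiter, "The informational size of message spaces," *J. Economic Theory*, vol. 8, 1974.

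[8] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM*, vol. 27, 1980.

[9] S. Reichelstein, "Incentive compatibility and informational requirements," *J. Economic Theory*, vol. 34, 1984.

[10] R. Fadel and I. Segal, "The communication cost of selfishness," *J. Economic Theory*, vol. 144, 2009.

[11] L. Blumrosen, N. Nisan and I. Segal, "Auctions with severely bounded communication," *J. Artificial Intelligence Research*, vol. 28, 2007.

[12] S. Dobzinski, S. Ron and J. Vondrák, "On the hardness of dominant strategy mechanism design," arXiv:2206.00334, 2022.

[13] F. V. Qiu, "The hardness of dominant strategy mechanism design, revisited," arXiv:2610.06773, 2026.

[14] P. Jehiel, M. Meyer-ter-Vehn, B. Moldovanu and W. R. Zame, "The limits of ex post implementation," *Econometrica*, vol. 74, 2006.

[15] P. Eső and B. Szentes, "Optimal information disclosure in auctions and the handicap auction," *Review of Economic Studies*, vol. 74, 2007.

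[16] A. Pavan, I. Segal and J. Toikka, "Dynamic mechanism design: A Myersonian approach," *Econometrica*, vol. 82, 2014.

[17] R. A. DeVore, R. Howard and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Mathematica*, vol. 63, 1989.
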